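# The Fan–Hu Higher Order Kernels by a Change of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be an integrable function with $k$ derivatives such that $\int K=1$ and $\int |y^{2k}K^{(k)}(y)|\,dy<\infty$. Fan and Hu showed that

$$W_k(x)=\sum_{l=0}^{k-1}\binom{k}{l+1}x^lK^{(l)}(x)/l!$$

is a kernel of order $k$, and found its $k$th moment. This note gives a simpler proof under the same conditions. Up to a constant factor, $W_k(x)$ is the $(k-1)$th derivative of $t^kK(tx)$ at $t=1$, so each of its moments is found by differentiating one power of $t$. No integration by parts is used and no binomial sum has to be evaluated. The absolute convergence of the moments is also proved.

*Abbreviated title.* Kernels by a Change of Scale.
*AMS 2020 subject classification.* Primary 62G07. Secondary 62G20.
*Key words and phrases.* Bias correction, change of scale, higher order kernel, Leibniz's rule.

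## 1 Introduction

The bias of a kernel estimate of a smooth density is governed by the moments of the kernel. A function $W$ is called a kernel of order $k$ if its moments of orders $0,\dots,k$ converge absolutely, and

$$\int W(x)\,dx=1,\qquad \int x^sW(x)\,dx=0,\quad s=1,\dots,k-1.$$

Integrals without limits are over the real line. With such a kernel and a bandwidth $h_n$, a density having a bounded $k$th derivative is estimated with bias $O(h_n^k)$.

Many ways of raising the order of a kernel $K$ are known. Schucany and Sommers (1977) combine estimates with different bandwidths by the generalized jackknife. Jones and Foster (1993) develop this into a general framework, which includes kernels built from derivatives, such as $(3K+xK')/2$. See also Wand and Schucany (1990) and Berlinet (1993). Fan and Hu (1992) estimate the bias by differentiating the estimator with respect to its bandwidth, and arrive at

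$$W_k(x)=\sum_{l=0}^{k-1}\binom{k}{l+1}x^lK^{(l)}(x)/l!. \tag{1.1}$$

For smooth, compactly supported $K$, the same function arises on integrating Sobolev's averaged Taylor polynomial by parts; see Burenkov (1998, Chapter 3).

The main theorem of Fan and Hu, their Theorem 1, gives the moments of (1.1) up to order $k$. Their proof integrates the $l$th term by parts $l$ times. The resulting alternating sum is expanded by Vandermonde's convolution, rearranged with a second binomial identity, and evaluated by the binomial theorem. The zeroth moment is computed separately. Convergence of the integrals and vanishing of the boundary terms are left implicit. I know of no other published proof under their conditions.

The proof below treats (1.1) as a single derivative. One change of variable then gives all $k+1$ moments together, with no summation and no recursion on $k$. The ideas behind it have earlier sources. Differentiation in the scale is how Fan and Hu found their kernel, although they do not use it to compute the moments. The behavior of moments under scaling is the basis of the jackknife construction. The tail bound in Lemma 3.1 is the usual argument for the $L^1$ case of Hardy's inequality. What this note adds is the use of the factor $t^k$, which reduces the moment calculation to differentiating $t^{k-1-s}$.

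The results are stated in section 2 and proved in section 3. No result of the works above is assumed.

## 2 Main Results

Fix an integer $k\ge1$. Throughout, $K$ has $k$ derivatives in the following sense: $K\in C^{k-1}(\mathbb R)$, and $K^{(k-1)}$ is absolutely continuous on compact intervals not containing $0$, with derivative $K^{(k)}$ almost everywhere.

This includes every $K$ that is $k$ times differentiable at each point and satisfies (2.2) below. Indeed, a function that is differentiable everywhere on a compact interval, with an integrable derivative, is the integral of that derivative (Rudin (1987), Theorem 7.21).

The starting point is a closed form for (1.1).

**Lemma 2.1.** *For every real $x$,*

$$W_k(x)=\frac{1}{(k-1)!}\,\frac{\partial^{k-1}}{\partial t^{k-1}}\Big[t^kK(tx)\Big]_{t=1}. \tag{2.1}$$

This is an instance of Leibniz's rule. For $K(x)=e^{-x}$ it is the classical Rodrigues formula for the Laguerre polynomial $L^{(1)}_{k-1}$. It is useful here because the $s$th moment of $t^kK(tx)$ is a constant multiple of $t^{k-1-s}$, and for $s=1,\dots,k-1$ this power vanishes after $k-1$ differentiations.

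**Theorem 1** (Fan and Hu). *Suppose that $K$ is integrable, with*

$$\int K(y)\,dy=1\qquad\text{and}\qquad\int|y^{2k}K^{(k)}(y)|\,dy<\infty. \tag{2.2}$$

*Then $x^sK(x)$ and $x^sW_k(x)$ are integrable for $s=0,\dots,k$. Writing $\tau_s=\int x^sK(x)\,dx$,*

$$\int x^sW_k(x)\,dx=\begin{cases}1,& s=0,\\ 0,& s=1,\dots,k-1,\\ (-1)^{k-1}\tau_k,& s=k.\end{cases} \tag{2.3}$$

*In particular, $W_k$ is a kernel of order $k$.*

Their bias expansion follows in the standard way. For a random sample $X_1,\dots,X_n$ from a density $f$, put

$$\hat f_b(x)=\frac1{nh_n}\sum_{i=1}^nW_k\Big(\frac{x-X_i}{h_n}\Big).$$

**Theorem 2** (Fan and Hu). *If $K$ is as in Theorem 1 and $f$ has a bounded continuous $k$th derivative, then for each $x$, as $h_n\to0$,*

$$E\hat f_b(x)=f(x)-\frac{\tau_k}{k!}f^{(k)}(x)\,h_n^k+o(h_n^k).$$

**Example 1.** For the standard normal density $\phi$ and $k=3$, formula (2.1) gives

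$$W_3(x)=\frac12\,\frac{\partial^2}{\partial t^2}\Big[t^3\phi(tx)\Big]_{t=1}=\frac12(x^4-7x^2+6)\phi(x),$$

in agreement with Table 1 of Fan and Hu. The moments of $t^3\phi(tx)$ of orders $0,1,2,3$ are $t^2,0,1,0$. Halving their second derivatives gives the moments $1,0,0,0$ of $W_3$.

## 3 Proofs

### 3.1 Proof of Lemma 2.1

At $t=1$, the $l$th derivative of $K(tx)$ is $x^lK^{(l)}(x)$, and the $(k-1-l)$th derivative of $t^k$ is $k!/(l+1)!$. By Leibniz's rule, the right side of (2.1) is

$$\sum_{l=0}^{k-1}\frac{1}{l!\,(k-1-l)!}\cdot\frac{k!}{(l+1)!}\,x^lK^{(l)}(x),$$

which is (1.1), term by term. ∎

### 3.2 Proof of Theorem 1

The next lemma serves only to show that the integrals exist and may be differentiated.

**Lemma 3.1.** *Under the conditions of Theorem 1, for $l=0,\dots,k-1$, the function $M_l(x)=\int_{|y|\ge|x|}|K^{(l+1)}(y)|\,dy$ satisfies*

$$\int|x|^{k+l}M_l(x)\,dx<\infty\qquad\text{and}\qquad|K^{(l)}(x)|\le M_l(x)\quad(x\ne0).$$

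**Proof.** Suppose that $y^{k+l+1}K^{(l+1)}(y)$ is integrable, as it is for $l=k-1$ by (2.2). By Tonelli's theorem,

$$\int|x|^{k+l}M_l(x)\,dx=\frac{2}{k+l+1}\int|y^{k+l+1}K^{(l+1)}(y)|\,dy<\infty.$$

Since $K^{(l+1)}$ is integrable on $|y|\ge1$, the function $K^{(l)}$ has finite limits at $\pm\infty$. Both are zero, because a limit $c\neq0$ would give $K(x)\sim cx^l/l!$, whereas $K$ is integrable. Integrating $K^{(l+1)}$ outward from $x$ now gives $|K^{(l)}(x)|\le M_l(x)$. Hence $x^{k+l}K^{(l)}(x)$ is integrable, and the argument repeats with $l-1$ in place of $l$, down to $l=0$. ∎

**Proof of Theorem 1.** Fix $s\in\{0,\dots,k\}$ and let $1/2<t<2$. The function $x^st^kK(tx)$ and its first $k-1$ derivatives in $t$ are linear combinations, with bounded coefficients, of the terms

$$x^{s+l}K^{(l)}(tx),\qquad l=0,\dots,k-1.$$

For $|x|\le1$ these terms are uniformly bounded, by continuity. For $|x|>1$ their absolute values are at most $|x|^{k+l}M_l(x/2)$, by Lemma 3.1 and because $M_l$ is nonincreasing in $|x|$. These bounds are integrable and do not depend on $t$. Therefore $x^sK(x)$ and $x^sW_k(x)$ are integrable, and the integral below may be differentiated $k-1$ times under the integral sign.

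The substitution $y=tx$ gives

$$\int x^s\,t^kK(tx)\,dx=\tau_s\,t^{k-1-s}.$$

Differentiate $k-1$ times at $t=1$. By Lemma 2.1,

$$\int x^sW_k(x)\,dx=\tau_s\,\frac{(k-1-s)(k-2-s)\cdots(1-s)}{(k-1)!},$$

where the empty product for $k=1$ is $1$. The fraction equals $1$ for $s=0$, has a zero factor for $s=1,\dots,k-1$, and equals $(-1)^{k-1}$ for $s=k$. Since $\tau_0=1$, this is (2.3). ∎

### 3.3 Proof of Theorem 2

We have $E\hat f_b(x)=\int f(x-h_ny)W_k(y)\,dy$. By Taylor's theorem,

$$f(x-h_ny)=\sum_{s=0}^k\frac{f^{(s)}(x)}{s!}(-h_ny)^s+(h_ny)^k\varepsilon(h_ny),$$

where $\varepsilon$ is bounded and $\varepsilon(u)\to0$ as $u\to0$. Integrate against $W_k(y)$. By (2.3), the sum contributes $f(x)-\tau_kf^{(k)}(x)h_n^k/k!$. Since $y^kW_k(y)$ is integrable, the remainder contributes $o(h_n^k)$ by dominated convergence. ∎
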